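# Nearly Optimal Circulant and Matrix Algebra Preconditioners, with Outliers, by Recursive Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $A$ be a Hermitian positive definite matrix with known spectral bounds, accessible through products with vectors. Suppose that some unknown circulant preconditioner places all but $k$ eigenvalues in $[1,K]$. Given $K$, our randomized algorithm finds, with high probability, a circulant that places all but $20k/\varepsilon$ of them in an interval of endpoint ratio $(1+O(\varepsilon))K$. For fixed $\varepsilon$ it uses $k+\sqrt K$ products, up to logarithmic factors, in exact arithmetic. Consequently, $Ax=f$ can be solved within logarithmic factors of the classical conjugate gradient bound, outliers included, for the best circulant preconditioner. No generating function is assumed. The results also hold for multilevel circulant, trigonometric and diagonal preconditioners, and for one-sided preconditioning of unsymmetric systems. For noncommutative matrix $*$-algebras, the cost is multiplied by the largest block order.

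**Keywords**—Circulant preconditioners, Optimal diagonal scaling, Multilevel Toeplitz systems, Conjugate gradient method, Outlying eigenvalues, Displacement rank.

## 1. INTRODUCTION

We show that finding a nearly optimal circulant preconditioner costs little more than the standard estimate for using it once. Circulants may be replaced by any matrix algebra $\mathcal M$ that contains $I$ and is closed under conjugate transposition.

Let $A$ and $C$ be Hermitian positive definite (h.p.d.) matrices of order $n$. Suppose that $C^{-1}A$ has $k_+$ eigenvalues above $K$ and $k_-$ eigenvalues below $1$. Then the preconditioned conjugate gradient (CG) method takes at most
$$k_++(k_-+1)\sqrt K \tag{1}$$
steps, up to a logarithmic factor [1]; see also [2]. Let $\nu(A)$ be the infimum of (1) over all h.p.d. $C\in\mathcal M$ and all $K\ge1$.

The classical circulant preconditioners [3–6] are defined by formulae or by Frobenius norm criteria, and their convergence theory relies on a generating function. They need not come close to $\nu(A)$. For example, let $A=C+te_1e_1^\top$, where $C$ is an h.p.d. circulant and $t\ge n\|C\|$. Then $\nu(A)\le2$, but the preconditioner of [4] is $C+(t/n)I$, which is within a factor 2 of a scalar matrix. Oseledets and Tyrtyshnikov [7] treat outliers by approximating $A$ with a circulant plus a matrix of small rank, and obtain bounds for special classes of symbols. If no outliers are allowed, the least attainable condition number $K_*$ can be found by semidefinite programming [8]. The fastest method known to us, due to Jambulapati et al. [9], approximates the optimal diagonal scaling with $K_*^{3/2}$ products, up to logarithmic factors.

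Our starting point is the work of Pan and Schreiber [10] and of Pan, Zheng, Dias and Huang [11]. They split the condition number of $A$ between the factors $A+\mu I$ and $I-\mu(A+\mu I)^{-1}$, and apply the splitting recursively. We let the shift be an element of $\mathcal M$. The second factor then reveals how this element should be corrected, while the current element makes the first factor cheap to invert. We obtain three results.

1. Given $K$, one can approach the least possible number of outliers within a factor $20/\varepsilon$, while enlarging $K$ by a factor $1+O(\varepsilon)$ (Theorem 4.1). Without outliers, the exponent $3/2$ of [9] becomes $1/2$. With outliers, we know of no earlier polynomial time guarantee of this kind.
2. For commutative $\mathcal M$, the system $Ax=f$ can be solved with $\nu(A)$ products, up to logarithmic factors, without knowing $C$, $K$ or $k_\pm$ (Theorem 4.2).
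3. There is a single preconditioner, defined without parameters, that clusters the spectrum whenever any element of $\mathcal M$ does (Theorem 5.1). For unitary displacement operators, commuting or not, its outliers are bounded in terms of the displacement rank and a spectral gap (Theorem 5.2).

The algorithms in the first two results are randomized, require bounds $\alpha I\preceq A\preceq\beta I$, and are analyzed in exact arithmetic. The logarithmic factors involve $\beta/\alpha$ and are large, and we make no claim about practical speed. The third result is an existence statement.

We do not assert that $\nu(A)$ is always small; see [12] for obstructions in the multilevel case. One-level Toeplitz systems already have solvers of nearly linear cost [13–15]. For them the new result is the quality of the preconditioner. The bound for solving matters for multilevel Toeplitz matrices and other matrices with fast multiplication.

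Some ingredients are borrowed. A decreasing sequence of scalar shifts is also used in [9], and estimation by random probes follows [16]. The use of a loss function of bounded slope comes from robust statistics [17].

Section 2 contains the definitions and three auxiliary facts. Section 3 analyzes one correction of the preconditioner, and Section 4 gives the algorithm and its cost. Section 5 treats Toeplitz-like matrices and the parameter-free preconditioner.

## 2. SOME PROPERTIES OF MATRIX ALGEBRAS AND OF THE CG METHOD

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\preceq$ for the semidefinite order.

DEFINITION 2.1. *A matrix algebra is a subalgebra $\mathcal M\subseteq\mathbb C^{n\times n}$ that contains $I$ and is closed under $X\mapsto X^H$. The orthogonal projection onto $\mathcal M$ in the Frobenius inner product is denoted by $\Pi$.*

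In a suitable orthonormal basis, $\mathcal M$ consists of the block diagonal matrices in which an arbitrary block of order $d_j$ is repeated a prescribed number of times, for each $j$. Let $d=\max d_j$, and let $\phi$ bound the cost of transforming a vector to or from this basis. For circulants, multilevel circulants, and the sine and cosine transform algebras, $d=1$ and $\phi=O(n\log n)$. For diagonal matrices, $d=1$ and $\phi=0$.

In this basis, $\Pi$ erases the off-diagonal blocks and averages the diagonal blocks that are required to be equal. Thus $\Pi$ preserves the trace and the order $\preceq$, and it does not increase the trace norm. It also satisfies $\Pi(EXE')=E\,\Pi(X)E'$ for $E,E'\in\mathcal M$.

We use exact arithmetic, with unit cost for scalar elementary functions and Gaussian samples. If $d>1$, we charge $O(d_j^3)$ operations for diagonalizing a Hermitian block. A *step* consists of one multiplication of $A$ by a vector and $O(\phi+nd)$ further operations, the latter counted on average.

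DEFINITION 2.2. *For h.p.d. $A$ and $C$, numbers $0<a\le b$, and a weight $w\ge1$, let*
$$\operatorname{out}_w(A,C;a,b)=\#\{\lambda>b\}+w\,\#\{\lambda<a\},$$
*where $\lambda$ ranges over the eigenvalues of $C^{-1}A$, with multiplicity.*

In this notation,
$$\nu(A)=\inf_{C,K}\Big(\sqrt K+\operatorname{out}_{\sqrt K}(A,C;1,K)\Big).$$

LEMMA 2.1. *(Compare [1].) Let an h.p.d. matrix $B$ have at most $k_+$ eigenvalues above $b$ and at most $k_-$ eigenvalues below $a$. For $0<\tau<1$, the CG method started at zero reaches relative residual $\tau$ within*
$$k_++O\Big((k_-+1)\sqrt{b/a}\,\ln\big(2\operatorname{cond}(B)/\tau\big)\Big)$$
*iterations.*

PROOF. Take the Chebyshev polynomial of degree $j$ for $[a,b]$, normalized to equal 1 at zero, and multiply it by $1-\lambda/\lambda_i$ for every outlier $\lambda_i$. The product vanishes at the outliers. At the other eigenvalues, its modulus is at most $2\operatorname{cond}(B)^{k_-}\exp(-2j\sqrt{a/b})$. This bounds the relative CG error in the energy norm. The relative residual is larger by at most a factor $\operatorname{cond}(B)^{1/2}$. ∎

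LEMMA 2.2. *For $\mu\ge0$ and $K\ge1$,*
$$\operatorname{out}_w(A+\mu I,C+\mu I;1,K)\le\operatorname{out}_w(A,C;1,K).$$

PROOF. The two counts are the number of positive eigenvalues of $A-KC$ and the number of negative eigenvalues of $A-C$. The shift adds $(1-K)\mu I\preceq0$ to the first matrix and leaves the second unchanged. ∎

LEMMA 2.3. *Let $Y$ and $Y'$ be h.p.d., let $H$ be Hermitian, and let $p\ge1$. Put $P=Y^p(I+Y^p)^{-1}$. If $Y'\preceq e^{H/(2p)}Ye^{H/(2p)}$, then*
$$\ln\det\big(I+(Y')^p\big)\le\ln\det(I+Y^p)+\operatorname{tr}\big((e^H-I)P\big).$$

PROOF. Araki's inequality [18] states that, for h.p.d. $X,Y$ and $p\ge1$, the logarithms of the eigenvalues of $(XYX)^p$ are majorized by those of $X^pY^pX^p$. Take $X=e^{H/(2p)}$. By monotonicity of eigenvalues and convexity of $\ln(1+e^x)$,
$$\begin{aligned}\det\big(I+(Y')^p\big)&\le\det\big(I+e^{H/2}Y^pe^{H/2}\big)=\det\big(I+Y^{p/2}e^HY^{p/2}\big)\\&=\det(I+Y^p)\,\det\big(I+P^{1/2}(e^H-I)P^{1/2}\big).\end{aligned}$$
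The matrix in the last determinant is h.p.d. Apply $\ln(1+x)\le x$ to its eigenvalues. ∎

## 3. AN OUTLIER-REDUCING SCALING

Fix $K\ge1$, $w\ge1$ and $0<\varepsilon\le1/2$, and define
$$c=\frac{1+\varepsilon}{1-\varepsilon},\qquad a=c^{-2},\qquad b=c^2K,\qquad \delta=\frac{\varepsilon}{40},\qquad \theta=\frac\varepsilon4,\qquad \rho=\frac{\theta^2}4. \tag{2}$$
Let $p$ be the least positive even integer with
$$4wn\,c^{-p}\le\delta. \tag{3}$$
With an h.p.d. matrix $Y$ we associate
$$P_+=\big(I+(bY^{-1})^p\big)^{-1},\qquad P_-=\big(I+(Y/a)^p\big)^{-1},\qquad M=\operatorname{tr}P_++w\operatorname{tr}P_-,$$
$$\Phi(Y)=\ln\det\big(I+(Y/b)^p\big)+w\ln\det\big(I+(aY^{-1})^p\big)\ \ge0.$$

The matrices $P_\pm$ are smoothed spectral projections onto the large and the small outliers. Each eigenvalue above $b$ contributes more than $1/2$ to $\operatorname{tr}P_+$, and each eigenvalue below $a$ contributes more than $1/2$ to $\operatorname{tr}P_-$. Hence
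$$\operatorname{out}_w(Y,I;a,b)\le2M. \tag{4}$$

The next lemma is the main observation. If a good preconditioner exists and $Y$ has many outliers, then the large and the small outliers cannot cancel after projection onto $\mathcal M$. The magnitudes of the outliers do not enter the bound.

LEMMA 3.1. *If $\operatorname{out}_w(Y,R;1,K)\le k$ for some h.p.d. $R\in\mathcal M$, then*
$$\|\Pi(P_+-wP_-)\|_1\ge\varepsilon M-2k-\delta.$$

PROOF. Let $R^{-1}Y$ have $k_+$ eigenvalues above $K$ and $k_-$ eigenvalues below 1. Put $D=(I+R)^{-1}$, so that $D\in\mathcal M$ and $0\preceq D\preceq I$.

The matrix $KY^{-1}-R^{-1}$ has $k_+$ negative eigenvalues. Therefore $v^HR^{-1}v\le Kv^HY^{-1}v$ on a subspace $L$ of codimension $k_+$.

For $0<s<1$, let $V_s$ be the span of the eigenvectors of $P_+$ with eigenvalues above $s$, and let $P_s$ be the orthogonal projection onto $V_s$. Then $P_+=\int_0^1P_s\,ds$.

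Suppose that $s\ge c^{-p}$. The eigenvalues $\lambda$ of $Y$ on $V_s$ satisfy $(\lambda/b)^p>c^{-p}$, that is, $\lambda>cK$. So every unit vector $v\in V_s\cap L$ satisfies $v^HR^{-1}v\le1/c$. We have $D=R^{-1}(I+R^{-1})^{-1}$, and the function $x/(1+x)$ is increasing and concave. Jensen's inequality gives
$$v^HDv\le\frac1{1+c}=\frac{1-\varepsilon}2.$$
Choose an orthonormal basis of $V_s$ with all but at most $k_+$ of its vectors in $L$. It follows that
$$\operatorname{tr}(DP_s)\le k_++\frac{1-\varepsilon}2\dim V_s.$$
For $s<c^{-p}$, use $\operatorname{tr}(DP_s)\le n$. Integration over $s$ yields
$$\operatorname{tr}(DP_+)\le k_++\frac{1-\varepsilon}2\operatorname{tr}P_++nc^{-p}. \tag{5}$$

Likewise, $v^HRv\le v^HYv$ on a subspace of codimension $k_-$. An eigenvalue of $P_-$ above $c^{-p}$ corresponds to an eigenvalue of $Y$ below $ac=1/c$. Since $I-D=R(I+R)^{-1}$, the same argument gives
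$$\operatorname{tr}\big((I-D)P_-\big)\le k_-+\frac{1-\varepsilon}2\operatorname{tr}P_-+nc^{-p}. \tag{6}$$

Finally, $I-2D$ belongs to $\mathcal M$ and has norm at most 1. Therefore
$$\begin{aligned}\|\Pi(P_+-wP_-)\|_1&\ge\operatorname{tr}\big((I-2D)(P_+-wP_-)\big)\\&=M-2\operatorname{tr}(DP_+)-2w\operatorname{tr}\big((I-D)P_-\big).\end{aligned}$$
Substitute (5) and (6), and use (3). ∎

LEMMA 3.2. *Let $S$ be Hermitian with $\|S\|\le1$, and put $\tilde Y=e^{-\theta S/(2p)}Ye^{-\theta S/(2p)}$. If $e^{-\rho/p}\tilde Y\preceq Y'\preceq\tilde Y$, then*
$$\Phi(Y')\le\Phi(Y)-\theta\operatorname{tr}\big(S(P_+-wP_-)\big)+\theta^2M.$$

PROOF. Apply Lemma 2.3 to $Y/b$ and $Y'/b$ with $H=-\theta S$. Apply it again to $aY^{-1}$ and $a(Y')^{-1}$ with $H=\theta S+\rho I$. This gives
$$\Phi(Y')-\Phi(Y)\le\operatorname{tr}\big((e^{-\theta S}-I)P_+\big)+w\operatorname{tr}\big((e^{\theta S+\rho I}-I)P_-\big).$$
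For $|x|\le1/4$ we have $e^x\le1+x+0.6x^2$. Since $\theta\le1/8$, we also have $\rho+0.6(\theta+\rho)^2\le\theta^2$. Hence
$$e^{-\theta S}-I\preceq-\theta S+\theta^2I,\qquad e^{\theta S+\rho I}-I\preceq\theta S+\theta^2I.$$
The claim follows because $P_\pm\succeq0$. ∎

## 4. A FAST SOLVER

Suppose that $0<\alpha I\preceq A\preceq\beta I$, and let $0<\eta\le1/2$. Put
$$\kappa=\frac\beta\alpha,\qquad \Lambda=\ln\frac{n\kappa w}{\varepsilon\eta},\qquad N=\Big\lceil\frac p\rho\ln\frac\kappa{\varepsilon^2}\Big\rceil.$$
Since $\ln c\ge2\varepsilon$, we have $p=O(\Lambda/\varepsilon)$ and $N=O(\Lambda^2/\varepsilon^3)$.

ALGORITHM 1.

**Input:** *A routine for multiplication by $A$, the algebra $\mathcal M$, and the numbers $\alpha,\beta,K,w,\varepsilon,\eta$.*

**Output:** *An h.p.d. preconditioner $Q\in\mathcal M$.*

**Stage 1:** *Set $\mu_0=\beta/\varepsilon$ and $E_0=\mu_0^{-1/2}I$.*

**Stage 2:** *For $t=0,\dots,2N-1$, let $P_\pm$ and $M_t$ be the quantities of Section 3 for*
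$$Y_t=E_t^H(A+\mu_tI)E_t.$$
*By the method of Lemma 4.1, compute Hermitian estimates $G_\pm\in\mathcal M$ of $\Pi(P_\pm)$. Set*
$$\hat M_t=\operatorname{tr}G_++w\operatorname{tr}G_-,\qquad S_t=\operatorname{sign}(G_+-wG_-),$$
$$E_{t+1}=E_te^{-\theta S_t/(2p)},\qquad \mu_{t+1}=\mu_te^{-\rho/p}.$$

**Stage 3:** *Choose $t\in\{N,\dots,2N-1\}$ with the least $\hat M_t$. Return $Q=(E_tE_t^H)^{-1}$.*

Here $\operatorname{sign}$ acts on eigenvalues, with $\operatorname{sign}0=0$. The matrices $Y_t$ and $P_\pm$ are never formed. For circulants, an iteration simply raises or lowers each eigenvalue of the preconditioner by a fixed factor.

Whatever the estimates are, $E_t\in\mathcal M$ and $\operatorname{cond}(E_t)\le e^{t\theta/p}$. Consequently,
$$\ln\operatorname{cond}(E_t)=O(\Lambda/\varepsilon),\qquad \ln\operatorname{cond}(Y_t)=O(\Lambda/\varepsilon). \tag{7}$$

### 4.1. Estimation by Shifted Inverses

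LEMMA 4.1. *At iteration $t$, one can compute $G_\pm$ so that*
$$\|G_+-\Pi(P_+)\|_1+w\|G_--\Pi(P_-)\|_1\le\frac\varepsilon8M_t+\delta \tag{8}$$
*with probability at least $1-\eta/(2N)$, conditionally on the earlier iterations. The computation uses $O(d\Lambda^3/\varepsilon^3)$ approximate solutions of systems with the matrices $Y_t+aI$ and $Y_t+bI$. Each solution takes $O(M_t+\sqrt K\Lambda/\varepsilon)$ steps.*

PROOF. Write $Y=Y_t$, $\eta_0=\eta/(2N)$ and $\tau=\delta\eta_0/(12wn)$. Then $\ln(1/\tau)=O(\Lambda)$.

*Sampling.* Draw independent complex Gaussian vectors $\xi_1,\dots,\xi_m$ with mean zero and covariance $I$. For $P=P_\pm$, put
$$z_j=P^{1/2}\xi_j,\qquad \hat P=\frac1m\sum_{j=1}^mz_jz_j^H.$$
Each of the at most $n$ diagonal blocks of $\hat P$ is a Gaussian sample covariance matrix of order at most $d$. With probability at least $1-\eta_1$, such a matrix lies between $1-\varepsilon/8$ and $1+\varepsilon/8$ times its mean, provided that $m$ is a sufficiently large constant multiple of $(d+\ln(1/\eta_1))/\varepsilon^2$ [19, Theorem 4.6.1].

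Take $\eta_1=\eta_0/(4n)$, so that $m=O(d\Lambda/\varepsilon^2)$. With probability at least $1-\eta_0/2$, for both choices of $P$,
$$-\frac\varepsilon8\Pi(P)\preceq\Pi(\hat P-P)\preceq\frac\varepsilon8\Pi(P),$$
and therefore $\|\Pi(\hat P-P)\|_1\le(\varepsilon/8)\operatorname{tr}P$. By Markov's inequality, we also have $m^{-1}\sum_j\|\xi_j\|^2\le2n/\eta_0$ with probability at least $1-\eta_0/2$.

Below we compute vectors $\tilde z_j$ with $\|\tilde z_j-z_j\|\le\tau\|\xi_j\|$. We define $G_\pm=m^{-1}\sum_j\Pi(\tilde z_j\tilde z_j^H)$. Since $\|z_j\|\le\|\xi_j\|$,
$$\|\tilde z_j\tilde z_j^H-z_jz_j^H\|_1\le3\tau\|\xi_j\|^2.$$
These errors add at most $(1+w)\,6\tau n/\eta_0\le\delta$ to the left side of (8), as required.

*Polynomial approximation.* Define
$$W_\sigma=I-2\sigma(Y+\sigma I)^{-1},\qquad h(x)=\frac{(1+x)^{p/2}}{\sqrt{(1+x)^p+(1-x)^p}}.$$
Then $\|W_\sigma\|\le1$ for $\sigma>0$, and
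$$P_+^{1/2}=h(W_b),\qquad P_-^{1/2}=h(-W_a).$$
We have $h^2=1/(1+\zeta^p)$, where $\zeta=(1-x)/(1+x)$. Let $x$ lie in the ellipse with foci $\pm1$ and minor semiaxis $1/(2p)$. There are three cases.

- If $|\operatorname{Re}x|\le1/2$, then $|\arg\zeta|\le\frac83|\operatorname{Im}x|\le4/(3p)$, so $\operatorname{Re}\zeta^p>0$.
- If $\operatorname{Re}x\ge1/2$, then $|\zeta|\le1/2$.
- If $\operatorname{Re}x\le-1/2$, then $|1/\zeta|\le1/2$.

Thus the radicand has no zero in the ellipse, and $h$ is analytic there with $|h|^2\le2$.

For a function that is analytic and bounded by $\sqrt2$ in such an ellipse, the Chebyshev interpolant of degree $\ell$ has error at most $4\sqrt2\,\varrho^{-\ell}/(\varrho-1)$ on $[-1,1]$, where $\varrho$ is the sum of the semiaxes [20, Theorem 8.2]. Here $\varrho\ge1+1/(2p)$. Hence a degree $\ell=O(p\Lambda)=O(\Lambda^2/\varepsilon)$ gives error at most $\tau/2$. The interpolant is bounded by 2 on $[-1,1]$, so its Chebyshev coefficients have modulus at most 4.

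*Inexact solutions.* Apply the Chebyshev polynomials in $\pm W_\sigma$ to $\xi_j$ by the three-term recurrence. Solve each system with $Y+\sigma I$ to relative residual $\tau'=\tau/(64\ell^3)$. A product $W_\sigma v$ then has error at most $2\tau'\|v\|$.

Errors in the recurrence propagate through Chebyshev polynomials of the second kind of degree less than $\ell$, which are bounded by $\ell$ on $[-1,1]$. By induction, all computed vectors have norm at most $2\|\xi_j\|$ and error at most $8\ell^2\tau'\|\xi_j\|$. Their linear combination therefore has error at most $32\ell^3\tau'\|\xi_j\|=\tau\|\xi_j\|/2$. This produces the required vectors $\tilde z_j$, using $2m\ell$ solutions in all.

*Cost of one solution.* By (4), all but at most $2M_t$ eigenvalues of $Y+\sigma I$ lie in $[\sigma,b+\sigma]$. None lies below this interval, because the shift absorbs the small outliers. For $\sigma\in\{a,b\}$, the endpoint ratio is at most $1+c^4K\le82K$. Lemma 2.1 and (7) give the stated number of steps. We stop CG by testing its residual, so $M_t$ need not be known.

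Forming $G_\pm$, $S_t$ and $E_{t+1}$ takes $O(mnd+nd^2)$ operations, which is absorbed in the cost of the steps. ∎

### 4.2. Recursive Preconditioning

THEOREM 4.1. *Let $0<\alpha I\preceq A\preceq\beta I$, $K\ge1$, $w\ge1$ and $0<\varepsilon,\eta\le1/2$. Let $k$ be the minimum of $\operatorname{out}_w(A,C;1,K)$ over all h.p.d. $C\in\mathcal M$. With probability at least $1-\eta$, Algorithm 1 takes*
$$O\big(d\,\varepsilon^{-7}\Lambda^6(k+\sqrt K)\big)$$
*steps and returns $Q\in\mathcal M$ such that*
$$\operatorname{out}_w\big(A,Q;c^{-3},c^2K\big)\le\frac{20k}\varepsilon,\qquad c=\frac{1+\varepsilon}{1-\varepsilon}.$$
*In particular, if $k=0$, then the extreme eigenvalues of $Q^{-1}A$ have ratio at most $c^5K$.*

PROOF. With probability at least $1-\eta$, inequality (8) holds at every iteration. Assume that it does.

Let $C$ attain the minimum $k$. By Lemma 2.2, the matrix $R=E_t^H(C+\mu_tI)E_t\in\mathcal M$ satisfies the hypothesis of Lemma 3.1 for $Y_t$. Put $G=\Pi(P_+-wP_-)$ and $\hat G=G_+-wG_-$. Since $S_t\in\mathcal M$ and $\operatorname{tr}(S_t\hat G)=\|\hat G\|_1$,
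$$\operatorname{tr}\big(S_t(P_+-wP_-)\big)=\operatorname{tr}(S_tG)\ge\|G\|_1-2\|G-\hat G\|_1\ge\frac{3\varepsilon}4M_t-2k-3\delta.$$

We also have
$$e^{-\rho/p}(A+\mu_tI)\preceq A+\mu_{t+1}I\preceq A+\mu_tI.$$
So Lemma 3.2 applies with $Y'=Y_{t+1}$. As $\theta=\varepsilon/4$, it gives
$$\Phi(Y_{t+1})\le\Phi(Y_t)-\theta\Big(\frac\varepsilon2M_t-2k-3\delta\Big). \tag{9}$$

The spectrum of $Y_0$ lies in $[1,1+\varepsilon]\subseteq[1,c]$. Hence $\Phi(Y_0)\le(1+w)nc^{-p}\le\delta$. Sum (9) over $t$, and use $\Phi\ge0$ and $N\ge1/\theta$, to obtain
$$\sum_{t=0}^{2N-1}M_t\le\frac{N(8k+14\delta)}\varepsilon. \tag{10}$$
By Lemma 4.1 and (10), the total number of steps is
$$O\Big(\frac{d\Lambda^3}{\varepsilon^3}\cdot\frac{N(k+\sqrt K\Lambda)}\varepsilon\Big),$$
which is within the stated bound.

By (10), some $t\in\{N,\dots,2N-1\}$ has $M_t\le8k/\varepsilon+0.35$. By (8), $|\hat M_t-M_t|\le M_t/16+\delta$ for every $t$. The index chosen at Stage 3 therefore satisfies
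$$M_t\le\frac{17}{15}\Big(\frac{8k}\varepsilon+0.35\Big)+\frac{32}{15}\delta\le\frac{9.1k}\varepsilon+0.43.$$
Inequality (4) now gives
$$\operatorname{out}_w(Y_t,I;a,b)\le\frac{18.2k}\varepsilon+0.86.$$
Each of $k$ and the left side is either zero or at least 1. Hence the left side is at most $20k/\varepsilon$.

Finally, $t\ge N$ implies $\mu_t\le\varepsilon\alpha$, so $c^{-1}Y_t\preceq E_t^HAE_t\preceq Y_t$. The middle matrix is similar to $Q^{-1}A$, and the theorem follows. ∎

The algorithm does not need to know $k$. Only its cost, and not the bound on the outliers, depends on $\kappa$.

### 4.3. The Solution of the Linear System

THEOREM 4.2. *Given $0<\alpha I\preceq A\preceq\beta I$, a vector $f$ and $0<\eta\le1/2$, a randomized algorithm computes $x$ with $\|Ax-f\|\le\eta\|f\|$. With probability at least $1-\eta$, it takes*
$$O\big(d\,\nu(A)\ln^7(n\kappa/\eta)\big)$$
*steps, where $\kappa=\beta/\alpha$.*

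PROOF. For each $K=4^j$, $0\le j\le\lceil\log_4\kappa\rceil$, consider the following process. Run Algorithm 1 with $\varepsilon=1/2$ and $w=\sqrt K$. Then apply CG, preconditioned by $Q$, until the residual is as small as required.

Interleave these processes, and stop as soon as one finishes. Each of them terminates, because CG does. Since $w\le2\sqrt\kappa$, all of them have $\Lambda=O(\Lambda_0)$, where $\Lambda_0=\ln(n\kappa/\eta)$.

The choice $C=\alpha I$ gives $\nu(A)\le\sqrt\kappa$, so the infimum defining $\nu(A)$ may be restricted to $K\le\kappa$. Rounding $K$ up to a power of 4 at most doubles (1). Thus, in one of the processes, the number $k$ of Theorem 4.1 satisfies $k+\sqrt K=O(\nu(A))$.

With probability at least $1-\eta$, that process constructs $Q$ in $O(d\,\nu(A)\Lambda_0^6)$ steps. The numbers $k'_\pm$ of eigenvalues of $Q^{-1}A$ above and below $[1/27,\,9K]$ then satisfy
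$$k'_++\sqrt K\,k'_-\le40k.$$
By Lemma 2.1 and (7), the final CG run takes $O((k+\sqrt K)\Lambda_0)$ steps. This includes the factor $\operatorname{cond}(E_t)$ lost in passing from the residual of the scaled system to the original residual. Interleaving multiplies the cost by $O(\Lambda_0)$. ∎

The weight $w=\sqrt K$ prevents the algorithm from exchanging large outliers, which are cheap in (1), for equally many small ones.

The next table compares the numbers of steps for $d=1$, omitting logarithmic factors. Its second row holds because $C\preceq A\preceq K_*C$ implies $C\preceq\Pi(A)\preceq K_*C$.

| Method | Steps |
|---|---|
| CG without preconditioning | $\kappa^{1/2}$ |
| CG preconditioned by $\Pi(A)$, when this matrix is available | $K_*$ |
| Diagonal scaling computed as in [9], followed by CG | $K_*^{3/2}$ |
| Theorem 4.2 | $\nu(A)\le K_*^{1/2}$ |

## 5. TOEPLITZ-LIKE MATRICES AND THE BALANCED SHIFT

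### 5.1. Unsymmetric and Multilevel Systems

As in [11], we treat an unsymmetric matrix $T$ through $T^HT$.

COROLLARY 5.1. *Let $T$ be a nonsingular Toeplitz matrix of order $n$ with a fixed number of levels, and let bounds $0<\alpha I\preceq T^HT\preceq\beta I$ be given. Suppose that, for some unknown nonsingular multilevel circulant $C$, the matrix $TC^{-1}$ has $k_+$ singular values above $\sigma\ge1$ and $k_-$ singular values below 1. Then $Tx=f$ can be solved to relative residual $\eta$ in*
$$O\Big(\big(k_++(k_-+1)\sigma\big)\,n\log n\,\ln^7(n\kappa/\eta)\Big)$$
*operations, with probability at least $1-\eta$.*

PROOF. The preconditioner $C^HC$ shows that $\nu(T^HT)\le k_++(k_-+1)\sigma$. Apply Theorem 4.2 to the normal equations with tolerance $\eta/\sqrt\kappa$. Each step costs $O(n\log n)$ operations. ∎

If the hypothesis holds for $C^{-1}T$ instead, use $TT^H$. We do not treat simultaneous left and right preconditioning.

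With one level, the cost of constructing the preconditioner can be made independent of $k$ and $K$. Let $Z$ be the lower shift matrix. A generator of length $r$ for $T$ is a pair of $n\times r$ matrices $G,H$ with $T-ZTZ^\top=GH^\top$.

COROLLARY 5.2. *Let $\mathcal M$ be the algebra of circulants, and let a nonsingular $T$ be given by a generator of length $r$. Let $A=T^HT$, or let $A=T$ if $T$ is h.p.d. Under the assumptions of Theorem 4.1, a preconditioner with the guarantee of that theorem can be computed in $O(\varepsilon^{-6}\Lambda^5r^2n\log^2n)$ operations.*

PROOF. Put $Q_t=(E_tE_t^H)^{-1}$. Then
$$(Y_t+\sigma I)^{-1}=E_t^{-1}(A+\mu_tI+\sigma Q_t)^{-1}E_t^{-H}.$$
A circulant has a generator of length 2. Hence the h.p.d. matrix $A+\mu_tI+\sigma Q_t$ has a generator of length $O(r)$. Such a generator can be formed, and the system solved, in $O(r^2n\log^2n)$ operations [13,14]. Use this solver for the $O(N\Lambda^3/\varepsilon^3)$ systems arising from Lemma 4.1. ∎

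### 5.2. The Balanced Shift

In [10,11], the scalar $\mu$ is chosen to balance the two factors of $A$. For a shift $Q\in\mathcal M$, the factorization reads
$$A=(A+Q)\big(I-(A+Q)^{-1}Q\big).$$

DEFINITION 5.1. *An h.p.d. matrix $Q\in\mathcal M$ is a balanced shift for $A$ if $\Pi\big((A+Q)^{-1}\big)=\frac12Q^{-1}$.*

Equivalently, the projection of the second factor is $I/2$. The potential in the next proof is, up to an additive constant, the S-divergence studied by Sra [21].

THEOREM 5.1. *Every h.p.d. matrix $A$ has a balanced shift, and every balanced shift $Q$ has the following property. If $C\in\mathcal M$ is h.p.d. and $C^{-1}A$ has at most $k$ eigenvalues outside $[1,K]$, then, for every $0<s<1$, the matrix $Q^{-1}A$ has at most $(1+2/s)k$ eigenvalues outside*
$$\Big[\frac{1-s}K,\ \frac K{1-s}\Big].$$

PROOF. On the h.p.d. elements of $\mathcal M$, consider
$$\ln\det(A+Q)-\tfrac12\ln\det(AQ)=\sum_i\ln\big(\lambda_i^{1/2}+\lambda_i^{-1/2}\big),$$
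where the $\lambda_i$ are the eigenvalues of $Q^{-1}A$. The sublevel sets are compact, so a minimizer exists. Its stationarity condition is Definition 5.1.

That definition is invariant under simultaneous congruence of $A$ and $Q$ by an invertible element of $\mathcal M$. We may therefore assume that $C=I$. Let $A$ have $k_+$ eigenvalues above $K$ and $k_-$ eigenvalues below 1.

Put $q=K/(1-s)$. Let $P\in\mathcal M$ be the spectral projection of $Q$ for the eigenvalues above $q$, and let $m$ be its rank. Denote by $A_1$ and $Q_1$ the compressions of $A$ and $Q$ to the range of $P$. The compression of $(A+Q)^{-1}$ is at least $(A_1+Q_1)^{-1}$. Using $Q_1\succeq qI$ and eigenvalue interlacing, we obtain
$$\begin{aligned}\frac m2=\operatorname{tr}\big(PQ(A+Q)^{-1}\big)&\ge m-\operatorname{tr}\big(A_1(A_1+Q_1)^{-1}\big)\\&\ge\operatorname{tr}\big(q(A_1+qI)^{-1}\big)\ge\frac{m-k_+}{2-s}.\end{aligned}$$
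Thus $m\le2k_+/s$.

The identity $(A^{-1}+Q^{-1})^{-1}=Q-Q(A+Q)^{-1}Q$ shows that $Q^{-1}$ is a balanced shift for $A^{-1}$. By the same argument, $Q$ has at most $2k_-/s$ eigenvalues below $1-s$.

The quotient $v^HAv/v^HQv$ is therefore at most $K/(1-s)$ on a subspace of codimension at most $k_++2k_-/s$. It is at least $(1-s)/K$ on a subspace of codimension at most $k_-+2k_+/s$. The minimax principle completes the proof. ∎

A sequence of preconditioned matrices has a *proper cluster* at 1 if the number of eigenvalues outside each fixed neighborhood of 1 stays bounded. By Theorem 5.1, the balanced shifts give a proper cluster whenever any sequence of h.p.d. preconditioners from the same algebras does.

Finally, let $U_1,\dots,U_l$ be unitary matrices, not necessarily commuting, and let $\mathcal M$ consist of the matrices that commute with all of them. Let $\gamma>0$ satisfy
$$\sum_j\|X-U_jXU_j^H\|_F^2\ge\gamma\,\|X-\Pi(X)\|_F^2\qquad\text{for all }X. \tag{11}$$
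The next proof uses a spectral gap to control ranks, a device of Lubotzky and Zelmanov [22].

THEOREM 5.2. *Let $A$ be h.p.d., with displacement rank $r=\sum_j\operatorname{rank}(A-U_jAU_j^H)$, and let $Q$ be a balanced shift for $A$. Under (11), the eigenvalues of $Q^{-1}A$ satisfy*
$$\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2\le\frac{4r}\gamma.$$
*Consequently, $\nu(A)\le3+48r/\gamma$, whatever the condition number of $A$.*

PROOF. The Hermitian matrix $W=I-2Q^{1/2}(A+Q)^{-1}Q^{1/2}$ has the eigenvalues $(\lambda_i-1)/(\lambda_i+1)$. It satisfies $\|W\|\le1$ and $\Pi(W)=0$.

Since $Q$ commutes with $U_j$, the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ shows that $W-U_jWU_j^H$ has the same rank as $A-U_jAU_j^H$. Its norm is at most 2. Now (11) gives $\gamma\|W\|_F^2\le4r$.

Hence at most $16r/\gamma$ of the $\lambda_i$ lie outside $[1/3,3]$. Take $C=Q/3$ and $K=9$ in (1). ∎

Suppose that the $U_j$ are the left translations by generators of a finite group. Then $\mathcal M$ is the algebra of group circulants, $d$ is the largest degree of an irreducible representation, and $\gamma$ is the spectral gap of the Laplacian of the Cayley graph. Theorems 4.2 and 5.2 solve the system in $d(1+r/\gamma)$ steps, up to logarithmic factors. On expander Cayley graphs, small displacement rank alone thus guarantees a preconditioner with $O(r)$ outliers. For the ordinary cyclic shift, $\gamma=4\sin^2(\pi/n)$ and Theorem 5.2 gives no useful bound. Theorems 4.1, 4.2 and 5.1 do not involve $\gamma$ and apply to that case in full.
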